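# Stated Preferences Can Identify Causal Effects on Actual Choices without Unconfoundedness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can stated choices reveal causal effects on actual choices when the survey misses a confounder? This paper studies a smooth binary threshold model in which stated probabilities recover an individual type. The remaining shock may depend on the choice attributes in an unknown way, but is independent of the type given the attributes. Respondents who state the same ranking of scenarios are assumed to share an actual ranking, which need not be the one they state. With at least two continuous attributes and a rank condition, marginal causal effects are identified without an instrument, with one possible exception: transformed returns that are, on some open set, fractional-linear in a scalar. The exception contains unidentified models, but it excludes random coefficient models in which level and scale vary separately. Under a further range condition, the average structural function is identified and unconfoundedness is equivalent to an observable restriction. A separate support condition gives identification with finitely many attribute values.

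**Keywords:** Stated preference; revealed preference; endogeneity; weak separability.

**JEL codes:** C14, C25, D84.

## 1 Introduction

Actual choices suffer from endogeneity, and stated choices suffer from hypothetical bias. Méango (2023) shows how the second source can repair the first. Probabilities reported in hypothetical scenarios sort respondents into types, even when the reports are biased, and the types then serve as controls in a regression of actual choices on attributes. Méango, Henry, Mourifié and Oh (2026) extend the approach to unmatched samples.

The causal conclusions of both papers rest on *unconfoundedness*: the type recovered from the survey must account for all of the endogeneity. Méango (2023) describes this hypothesis as untestable. It also fails in the textbook demand problem, where prices respond to unobserved quality. Quality belongs to the market, and it may be realised after the interview. No description of the respondent, however complete, controls for it.

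This paper shows that the survey can remove a confounder that it does not measure. Consider job offers described by pay and hours, both correlated with an unobserved amenity. Among workers who accept a given offer with the same probability, the amenity adds the same bias to the regression slopes. The causal slopes instead point in directions that depend on each worker's trade-off between pay and hours. If the survey tells the analyst which workers share a trade-off, she can separate the two components. She does not need the survey to measure the trade-off correctly.

Two restrictions replace unconfoundedness. First, the confounder is independent of the type given the attributes. After a normalisation, this is weaker than unconfoundedness. Second, respondents with the same stated ranking have the same actual ranking. This restriction is additional, but it concerns only how the survey classifies people.

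Section 2 contains the main result. Under smoothness and a rank condition, two models that fit the same data have the same marginal effects, unless transformed returns are fractional-linear in a scalar on some open set. The proof shows that any disagreement between the models generates a Lie algebra of dimension at most three, which forces returns to solve a Riccati equation. With a range condition, the result also delivers the average structural function and an observable restriction that fails whenever unconfoundedness does. Section 3 treats attributes with finite support. Section 4 gives a closed-form estimator for the case where level and scale both vary. Section 5 discusses market data and the closest contributions, and Section 6 concludes. The appendices contain two auxiliary proofs.

## 2 Identification with Continuous Attributes

### 2.1 Econometric Framework

An agent with type $\eta$ faces attributes $X$. Her potential and actual choices are

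$$D(x)=I\{S(x,\eta)\ge \nu\},\qquad D=D(X), \tag{2.1}$$

where $S$ is her actual return and $\nu$ is unobserved.

Before choosing, she reports choice probabilities in hypothetical scenarios. Under the invertibility condition of Méango (2023, Assumption 2), the reports are a one-to-one function of her type, so the type can be treated as observed. I take this step as given and write $\eta=(b,a)$. The sub-vector $b$ indexes the respondent's stated ranking of scenarios and is called her *class*. The sub-vector $a$ contains the rest of the type. For instance, suppose that the stated log-odds are linear, as in Blass, Lach and Manski (2010):

$$a_1+a_2\,(x_1+b_1x_2+\dots+b_{k-1}x_k),\qquad a_2>0 .$$

Then $b$ collects the stated marginal rates of substitution, and $a$ gives the level and scale of the answers.

**Assumption 1.** *The analyst observes $(D,X,\eta)$. The pair $(X,\eta)$ takes values in $\mathcal X\times\mathcal H$ and has a positive density there. The set $\mathcal X\subset\mathbb R^k$ is open and connected, and $\mathcal H\subset\mathbb R^{d_b}\times\mathbb R^{d_a}$ is open.*

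**Assumption 2.** *$\nu\perp\eta\mid X$. The functions $S$ and $G(x,s):=\Pr(\nu\le s\mid X=x)$ are infinitely differentiable, and $G_s:=\partial G/\partial s>0$ on $\mathcal X\times\mathbb R$.*

The location, spread and shape of the distribution of $\nu$ may all change with $X$. Unconfoundedness is the condition $\nu\perp X\mid\eta$. When it holds and $F_{\nu\mid\eta}$ is continuous and strictly increasing, one can apply $\operatorname{logit}F_{\nu\mid\eta}(\cdot\mid\eta)$ to both sides of the inequality in (2.1). The new shock is independent of $(X,\eta)$. Unconfoundedness is therefore the special case in which $G$ does not depend on $x$.

**Assumption 3.** *If $\eta$ and $\eta'$ belong to the same class, then $S(\cdot,\eta)$ and $S(\cdot,\eta')$ induce the same ranking of $\mathcal X$.*

This is weak separability of $x$ from $a$ (Leontief, 1947). It allows each respondent to apply her own increasing distortion to her probabilities. It also allows stated rankings to be wrong, for example because respondents neglect costs, provided that the error is shared within a class. It implies that

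$$\nabla_xS(x,b,a)\ \text{ and }\ \nabla_xS(x,b,a')\ \text{ are linearly dependent.} \tag{2.2}$$

Otherwise, some small change in $x$ would raise one return and lower the other.

Call a pair $(S,G)$ that satisfies Assumptions 2 and 3 a *structure*. The data reveal the distribution of $(X,\eta)$ and the regression

$$q(x,\eta):=\Pr(D=1\mid X=x,\eta)=G(x,S(x,\eta)).$$

A parameter is *identified* if it takes the same value in all structures that generate $q$. The parameters of interest are counterfactual demand, the average structural function, and the marginal effect:

$$m^r(y\mid x,\eta):=\Pr(D(y)=1\mid X=x,\eta)=G(x,S(y,\eta)),$$

$$\mu^r(y):=\mathbb E[m^r(y\mid X,\eta)],\qquad \tau(x,\eta):=G_s(x,S(x,\eta))\,\nabla_xS(x,\eta).$$

The vector $\tau$ is the gradient of $m^r(\cdot\mid x,\eta)$ at $y=x$. It is the local average response of Altonji and Matzkin (2005) for type $\eta$.

### 2.2 Main Identification Result

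A comparison of four respondents conveys the idea. The regression slope is

$$\nabla_xq(x,\eta)=\tau(x,\eta)+(\nabla_xG)(x,S(x,\eta)),$$

and the second term is the omitted variable bias. Fix $x$ and take types $\eta_1,\dots,\eta_4$ with the same value of $q$. They have the same return, and hence the same bias. Writing $\tau_j=\tau(x,\eta_j)$, we obtain

$$\Delta_{ij}:=\nabla_xq(x,\eta_i)-\nabla_xq(x,\eta_j)=\tau_i-\tau_j. \tag{2.3}$$

Let $\eta_1,\eta_2$ belong to one class and $\eta_3,\eta_4$ to another. Suppose that $\Delta_{12}$ and $\Delta_{34}$ are linearly independent. By (2.2), $\tau_1=\lambda\Delta_{12}$ and $\tau_3=\lambda'\Delta_{34}$ for some scalars, so

$$\Delta_{13}=\lambda\Delta_{12}-\lambda'\Delta_{34}. \tag{2.4}$$

This equation has a unique solution, which gives $\tau_1$.

The argument needs two members of a class with equal returns and unequal slopes. Such a pair need not exist, for instance when $a$ is scalar and returns increase in $a$. The general result does not require one. Let $n=\nabla_xS/\|\nabla_xS\|$, and call $(x,b,a)$ *regular* if

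$$\nabla_xS\ne0,\qquad \nabla_aS\ne0,\qquad \partial n/\partial b\ne0 .$$

**Assumption 4.** *Regular points are dense in $\mathcal X\times\mathcal H$.*

In words, attributes matter, members of a class differ, and classes differ in their actual trade-offs. The last requirement implies $k\ge2$.

Say that $S$ is *fractional-linear* on an open set if, on that set,

$$\varphi\bigl(S(x,b,a)\bigr)=\frac{c_1(x,b)\,\theta(b,a)+c_2(x,b)}{c_3(x,b)\,\theta(b,a)+c_4(x,b)} \tag{2.5}$$

for smooth scalar functions $\varphi,\theta,c_1,\dots,c_4$, where $\varphi'$ and the denominator do not vanish. It is *nowhere fractional-linear* if this holds on no non-empty open set. The main result follows.

**Proposition 1.** *Suppose that Assumptions 1–4 hold and that $S$ is nowhere fractional-linear.*

*(i) The marginal effect $\tau$ is identified on $\mathcal X\times\mathcal H$.*

*Suppose further that $q(x,\mathcal H)=(0,1)$ for every $x$.*

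*(ii) $S$ is identified up to a single increasing transformation, and $m^r$ and $\mu^r$ are identified.*

*(iii) Unconfoundedness holds if and only if $q(\cdot,\eta)$ and $q(\cdot,\eta')$ induce the same ranking of $\mathcal X$ whenever $\eta$ and $\eta'$ belong to the same class.*

Assumption 4 and the exclusion of (2.5) concern the true structure only. Competing structures need satisfy neither.

**Proof.** Let $(\tilde S,\tilde G)$ be another structure that generates $q$. Define $g$ by $\tilde G(x,g(x,s))=G(x,s)$. Then $g$ is smooth, $g_s>0$, each $g(x,\cdot)$ is a bijection of $\mathbb R$, and $\tilde S=g(x,S)$. Put $\gamma=\nabla_xg/g_s$. The chain rule gives

$$\nabla_x\tilde S=g_s\,\bigl[\nabla_xS+\gamma(x,S)\bigr],\qquad \tilde\tau=\tau+G_s\,\gamma(x,S). \tag{2.6}$$

Part (i) thus amounts to $\gamma(x,S(x,\eta))\equiv0$. Suppose that this fails. Steps 1–6 show that $S$ is then fractional-linear on an open set. A *box* is a product of open balls in $x$, $b$ and $a$. On a box of regular points, (2.2) and continuity imply that $n$ does not depend on $a$.

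*Step 1: At some regular point, $\gamma(x,S)$ and $\nabla_xS$ are linearly independent.*

By Assumption 4, there is a regular point $(x,b,a)$ with $\gamma(x,s)\neq0$, where $s=S(x,b,a)$. Since $\nabla_aS\ne0$, for every $b'$ near $b$ there is an $a'$ near $a$ with $S(x,b',a')=s$. The unit vector $n(x,b')$ is not locally constant in $b'$. For some such $b'$, it is therefore not parallel to $\gamma(x,s)$.

*Step 2: Within a class, the return determines the slope.*

Denote the point from Step 1 by $(x^0,b^0,a^0)$ and its return by $s^0$. Take a box $\mathcal X_0\times\mathcal B_0\times\mathcal A_0$ around it on which regularity and linear independence persist. After shrinking $\mathcal X_0$ and $\mathcal B_0$, the implicit function theorem gives an open interval $J\ni s^0$ and a smooth map $a(x,b,s)\in\mathcal A_0$ such that $S(x,b,a(x,b,s))=s$ on $\mathcal X_0\times\mathcal B_0\times J$.

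Let $u(x,b)=S(x,b,a^0)$. Define a smooth function $F>0$ by

$$(\nabla_xS)(x,b,a(x,b,s))=F(x,b,s)\,\nabla_xu(x,b).$$

Any other $a\in\mathcal A_0$ with $S(x,b,a)=s$ has gradient $t\nabla_xu$ for some $t$. Applying (2.2) to $\tilde S$ shows that $t\nabla_xu+\gamma$ and $F\nabla_xu+\gamma$ are dependent. As $\nabla_xu$ and $\gamma$ are independent, $t=F$. Hence

$$\nabla_xS=F(x,b,S)\,\nabla_xu \tag{2.7}$$

on the part of the box where $S\in J$. Equating mixed partial derivatives of $S$ gives $F_{x_j}u_{x_i}=F_{x_i}u_{x_j}$. The normalised function $f(x,b,s):=F(x,b,s)/F(x,b,s^0)$ therefore satisfies

$$\nabla_xf(x,b,s)\in\operatorname{span}\{\nabla_xu(x,b)\}. \tag{2.8}$$

*Step 3: At each $x$, the slopes lie in a space of dimension at most two.*

From now on, regard $f(x,b,\cdot)$ and the components $\gamma_i(x,\cdot)$ as elements of $C^\infty(J)$. Let

$$V_x=\operatorname{span}\{\gamma_1(x,\cdot),\dots,\gamma_k(x,\cdot)\},\qquad E_x=\operatorname{span}\{\gamma(x,s):s\in J\}\subset\mathbb R^k.$$

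The map $\xi\mapsto\xi\cdot\gamma(x,\cdot)$ has image $V_x$ and kernel $E_x^\perp$, so $\dim V_x=\dim E_x$.

Fix $(x,b)$. By (2.2) applied to $\tilde S$, the vectors $F(x,b,s)\nabla_xu+\gamma(x,s)$, $s\in J$, span a line $L$. This line does not contain $\nabla_xu$. Choosing $\xi\perp L$ with $\xi\cdot\nabla_xu=1$ yields $F(x,b,\cdot)=-\xi\cdot\gamma(x,\cdot)$. Moreover, $E_x\subset L+\operatorname{span}\{\nabla_xu\}$. For every $b\in\mathcal B_0$, it follows that

$$f(x,b,\cdot)\in V_x,\qquad \dim V_x\le2,\qquad \nabla_xu(x,b)\in E_x\ \text{ if }\dim V_x=2. \tag{2.9}$$

*Step 4: On an open set of $x$, the slopes lie in a fixed space $W$ of dimension at most three.*

Suppose first that $f$ does not depend on $b$. By (2.8), $\nabla_xf$ is a multiple of $n(x,b)$ for every $b$, so it is zero. Take $W=\operatorname{span}\{f\}$.

Otherwise, $\nabla_bf\neq0$ at some $(x,b,s)$. A vector space is not the union of two proper subspaces. Hence there is a direction in $b$ along which both $f(x,b,s)$ and $n(x,b)$ have non-zero derivative. Take three distinct nearby points $b^1,b^2,b^3$ on that line, and write $f_i=f(\cdot,b^i,\cdot)$ and $u_i=u(\cdot,b^i)$.

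On a neighbourhood of $x$, the gradients $\nabla u_i$ are pairwise independent. So are the functions $f_i(x,\cdot)$, since they are distinct and equal one at $s^0$. By (2.9), $V_x=\operatorname{span}\{f_1,f_2\}$ and

$$\nabla u_3=\lambda_1\nabla u_1+\lambda_2\nabla u_2,\qquad f_3=\rho_1f_1+\rho_2f_2 .$$

The four coefficients depend only on $x$ and never vanish. They are smooth by Cramer's rule, applied in the second equation at two suitable values of $s$.

Choose local coordinates $(y_1,\dots,y_k)$ for $x$, ranging over a cube, with $y_1=u_1$ and $y_2=u_2$. Write $\partial_j=\partial/\partial y_j$. By (2.8),

$$\partial_jf_1=0\ \ (j\ne1),\qquad \partial_jf_2=0\ \ (j\ne2),\qquad (\lambda_2\partial_1-\lambda_1\partial_2)f_3=0.$$

Expanding the last equation shows that $\rho_1\lambda_2\,\partial_1f_1-\rho_2\lambda_1\,\partial_2f_2\in V_x$. Consequently,

$$W_x:=\operatorname{span}\{f_1,f_2,\partial_1f_1\}=\operatorname{span}\{f_1,f_2,\partial_2f_2\}. \tag{2.10}$$

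The set where $\dim W_x$ is maximal is open. Shrink the cube so that it lies in this set.

For $j\neq1$, the operator $\partial_j$ sends the first triple in (2.10) into $W_x$. The operator $\partial_1$ sends the second triple into $W_x$. Along any coordinate line, a local basis $w$ chosen from the appropriate triple thus satisfies $\partial_jw=C(y)w$, where the matrix $C$ is smooth and does not depend on $s$. By uniqueness for linear differential equations, the span of $w$ is constant along the line. Hence $W_x$ equals a fixed space $W$ on the cube. By (2.9), $W$ contains $f(x,b,\cdot)$ for all $x$ in the cube and all $b\in\mathcal B_0$.

*Step 5: $W$ is closed under the bracket $[v,w]:=vw'-wv'$, where primes denote derivatives in $s$.*

This is immediate when $\dim W=1$. In the other case, differentiate $g_{x_i}=\gamma_ig_s$ in $x_j$ and equate mixed partial derivatives:

$$[\gamma_i,\gamma_j]=\partial_{x_i}\gamma_j-\partial_{x_j}\gamma_i .$$

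The functions $\gamma_i(x,\cdot)$ lie in the fixed finite-dimensional space $W$, and so do their derivatives in $x$. Brackets of elements of $V_x$ therefore lie in $W$. In particular, $[f_1,f_2]\in W$ throughout the cube.

Differentiating this inclusion gives $[\partial_1f_1,f_2]\in W$ and $[f_1,\partial_2f_2]\in W$. By (2.10), $\partial_1f_1$ is a combination of $f_1$, $f_2$ and $\partial_2f_2$, so $[f_1,\partial_1f_1]\in W$ as well. This covers every pair in the first spanning triple.

*Step 6: Returns solve a Riccati equation.*

Lemma A in Appendix A provides an open interval $J'\subset J$ and a function $\varphi$, with $\varphi'\ne0$, such that $\varphi'w$ is a polynomial of degree at most two in $\varphi$ for every $w\in W$. Set $z=\varphi(S)$. On a non-empty open set, (2.7) becomes

$$\nabla_xz=\bigl[p_0(x,b)+p_1(x,b)z+p_2(x,b)z^2\bigr]\nabla_xu(x,b).$$

The $p_j$ are smooth, as one sees by interpolating at three values of $s$.

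Take a small box in this set, and let $x^1$ be the centre of its ball in $x$. Along the segment $x^1+t(x-x^1)$, $t\in[0,1]$, we have $\dot z=P_0+P_1z+P_2z^2$. The coefficients depend smoothly on $(t,x,b)$ and do not depend on $a$. The initial value is $\theta(b,a):=\varphi(S(x^1,b,a))$. The solution is $z=v_1/v_2$, where

$$\dot v_1=P_1v_1+P_0v_2,\qquad \dot v_2=-P_2v_1,\qquad (v_1,v_2)(0)=(\theta,1).$$

For a small enough box, $v_2$ stays close to one. The fundamental matrix of this linear system at $t=1$ is a smooth function of $(x,b)$, and its entries give (2.5). This contradiction proves (i).

For (ii), the range condition gives $S(x,\mathcal H)=\mathbb R$, so $\gamma=0$ on $\mathcal X\times\mathbb R$. Since $\mathcal X$ is connected, $g(x,s)=\psi(s)$ for an increasing function $\psi$. Thus $\tilde S=\psi(S)$ and

$$\tilde G(x,\tilde S(y,\eta))=\tilde G\bigl(x,g(x,S(y,\eta))\bigr)=G(x,S(y,\eta)).$$

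For (iii), Assumptions 1 and 2 make unconfoundedness equivalent to $G$ not depending on $x$. In that case $q(\cdot,\eta)$ ranks attributes as $S(\cdot,\eta)$ does, and Assumption 3 gives the restriction. Conversely, suppose that the restriction holds. Then $\tilde S=\operatorname{logit}q$, together with a standard logistic $\tilde G$, is a structure that generates $q$. By the proof of (ii), $\operatorname{logit}G(x,s)=\psi(s)$ does not depend on $x$. ∎

The proof has a further implication. Once $\gamma(x,S)\equiv0$, the functions $S$ and $\tilde S$ have the same regular points, and near each of them $\tilde S$ is an increasing transformation of $S$. Assumption 4 and the exclusion of (2.5) therefore hold jointly either in every structure that fits the data or in none. Whether they hold is a property of $q$.

### 2.3 Scope of the Result

Call an index $u(x,b)$ *heterogeneous* if it is smooth and, on a dense set, $\nabla_xu\ne0$ and the direction of $\nabla_xu$ has non-zero derivative in $b$. An example is

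$$u(x,b)=x'\Lambda\begin{pmatrix}1\\ b\end{pmatrix},\qquad b\in\mathbb R^{k-1}, \tag{2.11}$$

with $k\geq 2$ and $\Lambda$ invertible. Here $\Lambda$ represents an unknown hypothetical bias in the trade-offs.

**Proposition 2.** *Let $u$ be heterogeneous. In each case below, Assumptions 3 and 4 hold and $S$ is nowhere fractional-linear.*

*(i) $S=\alpha(\eta)+\sigma(\eta)u(x,b)$, where $\alpha$ and $\sigma>0$ are smooth, and the Jacobian of $(\alpha,\sigma)$ in $a$ has rank two on a dense set.*

*(ii) $\mathcal H=\mathcal B\times\mathbb R$ with $\mathcal B$ open and connected, and $S=h(u(x,b),b,a)$, where*

$$\partial_th=\Phi(t,b,h),\qquad h(0,b,a)=a.$$

*Here $\Phi$ is real analytic and bounded on $\mathbb R\times\mathcal B\times\mathbb R$, $\inf\Phi>0$, and $\det[\Phi(t_i,b,s_j)]_{i,j=1}^4$ is not identically zero.*

*If $\Phi$ satisfies the other conditions in (ii), then $\Phi+\varepsilon\sin(ts)$ satisfies all of them for every $|\varepsilon|<\inf\Phi$, with at most four exceptions.*

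Appendix B gives the proof. Case (i) includes linear random coefficient models in which level and scale vary separately. The analyst need not know that returns have this form. Case (ii) shows that a scalar $a$ is typically enough within that analytic family, although the four-respondent argument is then unavailable.

If stated rankings can be trusted, the exception disappears.

**Proposition 3.** *Suppose that Assumptions 1–4 hold, and consider only structures in which each type's actual ranking equals her stated ranking. Then $\tau$ is identified. If $q(x,\mathcal H)=(0,1)$ for every $x$, then $m^r$ and $\mu^r$ are identified.*

**Proof.** The functions $S(\cdot,\eta)$ and $\tilde S(\cdot,\eta)$ now induce the same ranking, so their gradients are dependent. By (2.6), $\gamma(x,S)$ and $\nabla_xS$ are dependent everywhere. Step 1 then implies $\gamma(x,S)\equiv0$. The remainder is as in Proposition 1(ii). ∎

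The next result shows that the restrictions in Proposition 1 cannot simply be dropped.

**Proposition 4.** *Let Assumptions 1 and 2 hold, and fix $(x,\eta)$.*

*(i) If Assumption 3 is not imposed, $\tau(x,\eta)$ can be any vector in $\mathbb R^k$. The same is true under Assumption 3 when $S=u(x,b)+\alpha(\eta)$.*

*(ii) If $k=1$ and $\partial_xS>0$, every value above the true $\tau(x,\eta)$ fits the data, even when rankings are known.*

*(iii) There are structures satisfying Assumption 4 in which $\tau$ is not identified and no smooth transformation $\varphi(S)$ with $\varphi'\neq0$ has the additive form in (i).*

**Proof.** For smooth $\kappa$, let $\tilde S=S+\kappa(x)$ and $\tilde G(x,s)=G(x,s-\kappa(x))$. This pair generates $q$, and $\tilde\tau=\tau+G_s\nabla\kappa$. It preserves Assumption 3 in the additive case. When $k=1$, $\partial_xS>0$ and $\kappa'\ge0$, it preserves every ranking. This proves (i) and (ii).

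For (iii), take $k=2$, $x_1>0$, scalar $b$ and scalar $a>0$. With $w=bx_1+x_2$, set

$$S=w+ae^{w},\qquad \tilde S=\frac{S-x_2}{x_1}=b+a\,\frac{e^w}{x_1},\qquad \tilde G(x,s)=G(x,x_1s+x_2).$$

Neither ranking depends on $a$, and every point is regular for $S$. The two structures generate the same $q$, while $\gamma_2=-1$. If $\varphi(S)$ were additive, its derivative in $x_2$, which is $\varphi'(S)(1+S-w)$, would not depend on $a$. Then $\varphi'(s)$ would be proportional to $1/(1+s-w)$ for an interval of values of $w$, which is impossible. ∎

I do not determine exactly which fractional-linear structures are unidentified. Under its other assumptions, Proposition 1 confines every failure to that family, and Proposition 4 exhibits additive and non-additive failures within it.

## 3 Identification with Finitely Many Attribute Values

Méango et al. (2026) work with attributes of finite support. Derivatives in $x$ are then unavailable, but a support condition on types can take their place. Let $\mathcal X$ be finite. Read the density in Assumption 1 with respect to counting measure on $\mathcal X$, and the smoothness in Assumption 2 as referring to $\eta$ and $s$.

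Say that $x$ is *linked* to $y$ if, for all real numbers $s\neq s'$, some class contains two types $\eta,\eta'$ with

$$S(x,\eta)=S(x,\eta')=s,\qquad S(y,\eta)<s'<S(y,\eta'). \tag{3.1}$$

Join two points of $\mathcal X$ by an edge when one is linked to the other.

**Proposition 5.** *Let $\mathcal X$ be finite and let Assumptions 1–3 hold. If this graph is connected, conclusions (ii) and (iii) of Proposition 1 hold.*

**Proof.** Define $g$ as before, and let $x$ be linked to $y$. Given $s$, define $s'$ by $g(y,s')=g(x,s)$. If $s'\ne s$, the types in (3.1) satisfy

$$\tilde S(y,\eta)<\tilde S(x,\eta),\qquad \tilde S(y,\eta')>\tilde S(x,\eta').$$

This violates Assumption 3 for $\tilde S$. Hence $g(x,\cdot)=g(y,\cdot)$. By connectedness, $g$ does not depend on $x$, which is all that the proofs of (ii) and (iii) require. ∎

As an illustration, let $S=\alpha+\sigma u$ with $u$ as in (2.11). Suppose that $b$ ranges over $\mathbb R^{k-1}$, and that within each class $(\alpha,\sigma)$ ranges over $\mathbb R\times(\underline\sigma,\overline\sigma)$, with $0<\underline\sigma<\overline\sigma$. The difference $u(y,b)-u(x,b)$ takes every real value, unless $\Lambda'(y-x)$ is a multiple of the first unit vector.

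Outside that one direction, fix $\sigma_0\in(\underline\sigma,\overline\sigma)$ and choose $b$ with $\sigma_0[u(y,b)-u(x,b)]=s'-s$. Values of $\sigma$ on either side of $\sigma_0$, with $\alpha$ adjusted, then satisfy (3.1). The graph is therefore connected whenever $\mathcal X$ is not contained in a line. In this model, three non-collinear attribute values are enough.

## 4 Estimation

Equation (2.4) gives an estimator whenever the four respondents of Section 2.2 exist. They do exist if $(x,\eta_1)$ is regular and $a\mapsto(q,\nabla_xq)$ has rank two there. Indeed, the rank condition supplies $\eta_2$, the argument of Step 1 supplies a nearby $\eta_3$ with the same return and a different direction $n$, and the rank condition at $\eta_3$ supplies $\eta_4$.

**First step: Matching on take-up.** Estimate $q$ and $\nabla_xq$ nonparametrically, with $\widehat q$ continuous. For $j=2,3,4$, fix a compact segment $\ell_j$ that contains $\eta_j$, lies in its class, and along which $q(x,\cdot)$ has non-zero derivative. Let $\widehat\eta_j$ minimise $|\widehat q(x,\cdot)-\widehat q(x,\eta_1)|$ on $\ell_j$, and put $\widehat\eta_1=\eta_1$.

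**Second step: Least squares.** Form $\widehat\Delta_{ij}$ from the estimated slopes at the $\widehat\eta_j$. Regress the $k$ entries of $\widehat\Delta_{13}$ on those of $\widehat\Delta_{12}$ and $\widehat\Delta_{34}$, without an intercept. If $\widehat\lambda$ is the first coefficient, set $\widehat\tau=\widehat\lambda\widehat\Delta_{12}$.

The following bound also covers departures from Assumption 3. Let $\omega$ be the angle between $\Delta_{12}$ and $\Delta_{34}$, and let

$$\delta=\max\bigl\{\operatorname{dist}(\tau_1,\mathbb R\Delta_{12}),\ \operatorname{dist}(\tau_3,\mathbb R\Delta_{34})\bigr\}.$$

Assumption 3 implies $\delta=0$.

**Proposition 6.** *Let Assumptions 1 and 2 hold. Take types and segments as above, with $\Delta_{12}$ and $\Delta_{34}$ linearly independent. Suppose that the estimates of $q(x,\cdot)$ and $\nabla_xq(x,\cdot)$ have uniform error $O_p(r_N)$ on $\{\eta_1\}\cup\ell_2\cup\ell_3\cup\ell_4$, where $r_N\to0$. Then*

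$$\|\widehat\tau-\tau(x,\eta_1)\|\le\Bigl(1+\frac{2}{\sin\omega}\Bigr)\delta+O_p(r_N).$$

**Proof.** If the uniform error of $\widehat q$ is $e$, the definition of $\widehat\eta_j$ gives $|q(x,\widehat\eta_j)-q(x,\eta_j)|\le4e$. The derivative along $\ell_j$ is bounded away from zero, so $\widehat\eta_j-\eta_j=O_p(r_N)$. Hence $\widehat\Delta_{ij}-\Delta_{ij}=O_p(r_N)$.

Let $\Pi v$ be the component along $\Delta_{12}$ in the least squares fit of $v$ on $(\Delta_{12},\Delta_{34})$. The linear map $\Pi$ has norm $1/\sin\omega$. Least squares is smooth at a design of full rank, so $\widehat\tau=\Pi\Delta_{13}+O_p(r_N)$.

Write $\tau_1=\lambda\Delta_{12}+e_1$ and $\tau_3=\lambda'\Delta_{34}+e_3$, with $\|e_1\|,\|e_3\|\le\delta$. Equation (2.3) does not use Assumption 3, and it gives $\Pi\Delta_{13}-\tau_1=\Pi(e_1-e_3)-e_1$. ∎

Under Assumption 3, the causal effect is thus estimated at least at the uniform rate of the first-step regression and its slope. No integral equation has to be inverted. The angle $\omega$, which measures disagreement between classes, plays the role of instrument strength.

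## 5 Discussion

For practitioners, Proposition 1(iii) provides a check on the control function approach. Under unconfoundedness, respondents in the same class must display the same trade-offs in the regression of actual choices. Under the conditions of the proposition, every violation of unconfoundedness breaks this equality of rankings somewhere. The check maintains Assumptions 2 and 3, so a rejection could also reflect a failure of one of them.

Assumption 2 generally fails if each person's attributes are selected jointly on her type and her own shock. Sorting across observed markets can, however, be accommodated. Let the market $Z$ determine $X$. Suppose that $\nu\perp\eta\mid Z$ and that types have positive density on $\mathcal H$ in every market. Attributes may then respond to unobserved quality, and types may sort on that quality. The average

$$\bar q(x,\eta)=\int\Pr(D=1\mid Z=z,\eta)\,dF_{Z\mid X}(z\mid x)$$

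equals $G(x,S(x,\eta))$. If the remaining conditions of Proposition 1(ii) hold with $\bar q$ in place of $q$, its proof identifies $S$ up to an increasing transformation. Each market's regression then gives that market's shock distribution on the same scale, and hence its counterfactual demand.

Three lines of work are closest to this paper. The first combines stated and revealed choices. Ben-Akiva and Morikawa (1990) pool the two sources in a parametric model with a scale difference. Von Haefen and Phaneuf (2008) use stated choices to deal with unobserved attributes, relying on preference parameters common to both sources. Proposition 3 is an ordinal, nonparametric counterpart of that idea, whereas Proposition 1 does not require stated and actual trade-offs to agree. Bernheim et al. (2021) use a stable relation between hypothetical and actual outcomes, and Briggs et al. (2024) use subjective expectations in a selection model. The use of the survey only to classify respondents is due to Méango (2023). His assumptions and mine are not nested: he needs neither Assumption 3 nor a second attribute, but he needs unconfoundedness.

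The second line identifies demand with unobserved market shocks. Berry and Haile (2024) exploit differences between consumers within a market, and show that instruments are then needed only for prices. Borusyak et al. (2025) allow endogenous characteristics while retaining exogenous variation in prices. Both papers cover multinomial demand, which this paper does not. In the binary model studied here, Assumption 3 allows all attributes to be endogenous with no instrument.

The third line uses restrictions other than exclusion. Lewbel (2012) relies on heteroskedasticity. Nizalova and Murtazashvili (2016) give conditions under which omitted variable bias cancels from an interaction term, and (2.3) is a nonlinear relative of that cancellation. Comparing individuals at equal ranks to remove an unknown monotone map follows Athey and Imbens (2006). Two classical mathematical ideas also enter the proof. Step 4 is modelled on the trisecant lemma of projective geometry, and Lemma A is a case of Lie's classification of vector fields on the line. To my knowledge, the restriction of all identification failures to the family (2.5) is new.

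## 6 Conclusion

A survey need not measure every confounder to support causal inference on actual choices. Suppose that it groups people who share actual trade-offs, and that the remaining confounder is independent of type given the attributes. In smooth models with at least two attributes and a rank condition, differences between the groups then identify marginal effects outside the fractional-linear family. With a range condition, they also identify counterfactual demand and reveal whether controlling for the stated type was sufficient.

## References

Altonji, J. G. and Matzkin, R. L. (2005). Cross section and panel data estimators for nonseparable models with endogenous regressors. *Econometrica*, 73.

Athey, S. and Imbens, G. W. (2006). Identification and inference in nonlinear difference-in-differences models. *Econometrica*, 74.

Ben-Akiva, M. and Morikawa, T. (1990). Estimation of switching models from revealed preferences and stated intentions. *Transportation Research A*, 24.

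Bernheim, B. D., Björkegren, D., Naecker, J. and Pollmann, M. (2021). Causal inference from hypothetical evaluations. NBER working paper.

Berry, S. T. and Haile, P. A. (2024). Nonparametric identification of differentiated products demand using micro data. *Econometrica*, 92. arXiv:2204.06637.

Blass, A. A., Lach, S. and Manski, C. F. (2010). Using elicited choice probabilities to estimate random utility models: Preferences for electricity reliability. *International Economic Review*, 51.

Borusyak, K., Chen, J., Hull, P. and Lei, L. (2025). Nonparametric identification of demand without exogenous product characteristics. arXiv:2512.23211.

Briggs, J., Caplin, A., Leth-Petersen, S. and Tonetti, C. (2024). Identification of marginal treatment effects using subjective expectations. NBER working paper.

Leontief, W. (1947). Introduction to a theory of the internal structure of functional relationships. *Econometrica*, 15.

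Lewbel, A. (2012). Using heteroscedasticity to identify and estimate mismeasured and endogenous regressor models. *Journal of Business and Economic Statistics*, 30.

Méango, R. (2023). Using probabilistic stated preference analyses to understand actual choices. arXiv:2307.13966.

Méango, R., Henry, M., Mourifié, I. and Oh, J. H. (2026). Combining stated and revealed preferences, matched and unmatched. arXiv:2507.13552, version of November 2026.

Nizalova, O. Y. and Murtazashvili, I. (2016). Exogenous treatment and endogenous factors: Vanishing of omitted variable bias on the interaction term. *Journal of Econometric Methods*, 5.

Olver, P. J. (1995). *Equivalence, Invariants, and Symmetry*. Cambridge University Press.

von Haefen, R. H. and Phaneuf, D. J. (2008). Identifying demand parameters in the presence of unobservables: A combined revealed and stated preference approach. *Journal of Environmental Economics and Management*, 56.

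## Appendix

### A Lie Algebras on the Line

The following fact is due to Lie (see Olver, 1995, Chapter 2). A proof is included for the smooth case used above.

**Lemma A.** *Let $W\subset C^\infty(J)$ be a vector space of dimension at most three. Suppose that $W$ contains a positive function $f$ and is closed under $[v,w]=vw'-wv'$. Then on some open subinterval there is a smooth $\varphi$, with $\varphi'\ne0$, such that $\varphi'w\in\operatorname{span}\{1,\varphi,\varphi^2\}$ for every $w\in W$.*

**Proof.** Change variable to $r=\int_{s^0}^s dt/f(t)$, for some $s^0\in J$, and replace each $w$ by $w/f$. This preserves brackets and the expression $\varphi'w$. We may therefore assume that $1\in W$. Since $[1,w]=w'$, the space $W$ is closed under differentiation. So is $\{w':w\in W\}$, which has dimension $\dim W-1$.

If $\dim W\le2$, there is a constant $\lambda$ with $w''=\lambda w'$ on $W$, and hence $w'''=\lambda^2w'$.

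If $\dim W=3$, the Cayley–Hamilton theorem gives constants $\beta,\kappa$ with $w'''=\beta w''+\kappa w'$ on $W$, and $W$ is the whole solution space of this equation. Let $v,w\in W$ satisfy

$$(v,v',v'')(0)=(0,1,0),\qquad (w,w',w'')(0)=(0,0,1).$$

The bracket $\zeta=[v,w]$ belongs to $W$ and has $(\zeta,\zeta',\zeta'')(0)=(0,0,1)$. Hence $\zeta=w$. Direct differentiation gives

$$\zeta'''=2v'w'''-2w'v'''+vw''''-wv'''' .$$

At zero, this reads $\beta=2\beta$, so $\beta=0$.

In every case, $w'''=\kappa w'$ on $W$ for some constant $\kappa$. According to the sign of $\kappa$, and with $\lambda=\sqrt{|\kappa|}$, the space $W$ is contained in the span of

$$\{1,r,r^2\},\qquad\{1,e^{\lambda r},e^{-\lambda r}\},\qquad\text{or}\qquad\{1,\cos\lambda r,\sin\lambda r\}.$$

Near zero, take $\varphi=r$, $\varphi=e^{\lambda r}$ or $\varphi=\tan(\lambda r/2)$, respectively. ∎

### B Proof of Proposition 2

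In both cases, $S$ is a function of $(u,b,a)$ with positive derivative in $u$. Assumption 3 therefore holds, and $n$ is the direction of $\nabla_xu$. In case (i), $\nabla_aS=\nabla_a\alpha+u\nabla_a\sigma$ is non-zero wherever the Jacobian has rank two. In case (ii), the flow $h$ exists for all $t$ because $\Phi$ is bounded, and

$$\partial_ah(t,b,a)=\exp\int_0^t\Phi_s\bigl(t',b,h(t',b,a)\bigr)\,dt'>0 .$$

A finite intersection of open dense sets is dense, so Assumption 4 holds.

*Case (i).* Under (2.5), the pair $(S,\nabla_xS)$ depends on $a$ only through the scalar $\theta$, so its Jacobian in $a$ has rank at most one. Here the pair equals $(\alpha+\sigma u,\ \sigma\nabla_xu)$, whose Jacobian has rank two on a dense set. Thus (2.5) holds on no open set.

*Case (ii).* Suppose that (2.5) holds on an open set, and work near a regular point of that set. The matrix

$$M=\begin{pmatrix}c_1&c_2\\c_3&c_4\end{pmatrix}$$

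is invertible there, because $\partial_aS\neq0$. With $z=\varphi(S)$ and $A=(\partial_{x_i}M)M^{-1}$, differentiation of (2.5) gives

$$\partial_{x_i}z=A_{12}+(A_{11}-A_{22})z-A_{21}z^2 .$$

We also have $\partial_{x_i}z=\varphi'(S)\,\Phi(u,b,S)\,\partial_{x_i}u$. Choose $i$ with $\partial_{x_i}u\neq0$. The map $(x,b,a)\mapsto(x,b,S)$ is a local diffeomorphism, and $(x,b)\mapsto(u,b)$ is a submersion. Hence, for all $(t,b)$ in an open set, the restriction of $\Phi(t,b,\cdot)$ to a fixed interval lies in the three-dimensional space

$$\operatorname{span}\{1/\varphi',\ \varphi/\varphi',\ \varphi^2/\varphi'\}.$$

The determinant in (ii) then vanishes on an open set of its arguments. By analyticity it vanishes identically, which is a contradiction.

Finally, the functions $\sin s,\dots,\sin4s$ are linearly independent. With $t_i=i$, one can thus choose $s_1,\dots,s_4$ such that $\det[\sin(t_is_j)]\neq0$. For any fixed $b$, the determinant

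$$\det\bigl[\Phi(t_i,b,s_j)+\varepsilon\sin(t_is_j)\bigr]$$

is then a polynomial of degree four in $\varepsilon$, and has at most four roots. The perturbed function remains analytic, bounded and bounded away from zero when $|\varepsilon|<\inf\Phi$. ∎
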